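# A Feature That Looks Like Its Own Shuffle: Sharp Limits for Bandit Feature Screening on a Fixed Data Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Ouyang et al. (2026) screen the columns of an $n\times p$ matrix by Chatterjee's rank correlation, and use a bandit to cut the work per column from about $n$ to about $\sqrt n$. We determine how many entries must be read to keep the features that full-sample screening finds in a given matrix. We assume that there are no ties, and we do not assume independent rows.

Our main result is an example. For every $\varepsilon>0$ we construct a random column whose sample Chatterjee correlation is at least $1-\varepsilon$ with probability tending to one. Yet no adaptive algorithm that knows the response and reads $c_\varepsilon n/\log n$ entries can tell this column from a random shuffle of itself.

We deduce the cost of sure screening at signal level $\theta$ when all inactive features are shuffled noise, $p\ge n$, $\log p=o(n\theta^2)$, and $\lfloor n/\log n\rfloor$ features may be kept. For every fixed $\theta\in(0,1)$, the cost is $\Theta(np/\log n)$ entries. For $\theta=n^{-\kappa}$ with $0<\kappa<1/2$, it is asymptotically the fraction $2\kappa/(1+2\kappa)$ of the matrix.

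**Keywords:** Chatterjee's rank correlation; Sure independence screening; Query complexity; Sampling without replacement

## 1 Introduction

Marginal screening reduces a large set of features by scoring each one against the response (Fan and Lv, 2008). The coefficient of Chatterjee (2021) is an attractive score because it responds to non-monotone dependence and needs only sorting. It was used for screening by Chen (2020), and by Ouyang et al. (2026) under the name CR-SIS. The latter authors also propose BanditCR-SIS, which shuffles the rows and eliminates features on growing subsamples. Its stated cost is $O(\sqrt n\log(n)\,p+n\log n)$, against $O(n\log(n)\,p)$ for CR-SIS.

Their elimination scheme follows Liu et al. (2019), whose guarantee holds on every fixed matrix when the score is an average of bounded terms, one per row. Chatterjee's coefficient is instead an average over neighboring rows, and subsampling changes which rows are neighbors. We ask how much any bandit can save if it must keep the features that score well on the given matrix. To make its task easy, we let every other feature be pure noise.

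Three lines of earlier work bear on this question.

Bücher and Dette (2024) show that the population coefficient can equal one for laws arbitrarily close to independence. The full sample also misses such dependence, so their examples do not separate a subsample from the full sample.

Diakonikolas et al. (2015) test whether two distributions on the line are equal or differ substantially on some partition into $k$ intervals. For independent draws the optimal sample size is of order $k^{4/5}$. It is attained by counting runs, which is essentially Chatterjee's statistic for a binary response. On domains of polynomial size it falls to $k^{2/3}$, up to logarithms (Diakonikolas et al., 2017). These are the closest lower bounds we know against an exact null hypothesis.

Nearly linear lower bounds are known for estimating support size and the number of colors in an urn (Raskhodnikova et al., 2009; Valiant and Valiant, 2011; Wu and Yang, 2018; Polyanskiy and Wu, 2019). There the adversary designs both hypotheses. In screening against noise, one hypothesis is forced to be a uniform shuffle.

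We make three contributions. First, we construct a column whose sample coefficient is arbitrarily close to its maximum and which cannot be told from its own shuffle with $cn/\log n$ reads. Entries of $O(\log n)$ bits suffice. More generally, the hidden column can approximate all local rank statistics (Section 2.1) of any prescribed column. Second, we construct a column with coefficient at least $n^{-\kappa}$ that stays hidden until a fraction $2\kappa/(1+2\kappa)$ of it has been read. Third, we give a screening method that matches the first bound in order and the second in its constant.

The rows of our examples are dependent. Our results therefore limit guarantees for a given matrix. They do not contradict the theorems of Ouyang et al. (2026), which concern independent rows and population scores.

Section 2 sets up the problem, and Section 3 describes the construction and the algorithm. Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material.

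## 2 Preliminaries

### 2.1 Chatterjee's Rank Correlation

The response $y\in\mathbb R^n$ and each column $x\in\mathbb R^n$ have distinct entries. Sort the rows by $x$. Let $r_i$ be the rank of the response in the $i$th row, and put $u_i=r_i/n$. Chatterjee's coefficient is

$$\xi_n(x)=1-\frac{3}{n^2-1}\sum_{i=1}^{n-1}|r_{i+1}-r_i|=\frac6n\sum_{i=1}^{n-1}\min(u_i,u_{i+1})-2+O(1/n).\tag{1}$$

The score used by CR-SIS is $\xi_n/6+O(1/n)$.

Let $\mathcal F_M$ be the set of functions $f:[0,1]^M\to[0,1]$ that are 1-Lipschitz in the maximum norm and unchanged when their arguments are reversed. For $f\in\mathcal F_M$ we call

$$S_f(x)=\frac1n\sum_{i=1}^{n-M+1}f(u_i,\dots,u_{i+M-1})$$

a *local rank statistic*. Up to an affine map and an error $O(1/n)$, these include $\xi_n$ and the coefficient of Lin and Han (2023) with any fixed number of neighbors.

The *shuffle* $x^\circ$ is obtained by permuting the entries of $x$ uniformly at random. We have $\mathbb E\,\xi_n(x^\circ)=0$, and a transposition changes $\xi_n$ by $O(1/n)$. Azuma's inequality therefore gives

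$$\mathbb P\{|\xi_n(x^\circ)|\ge t\}\le 2e^{-cnt^2}.\tag{2}$$

### 2.2 The Bandit Problem on a Fixed Matrix

An algorithm receives $y$ for free and reads matrix entries one at a time. It may be randomized and adaptive, and it sees the numerical values. Only reads are charged.

A *tester* is such an algorithm that examines one column and accepts or rejects it. A sequence of random columns $X=X^{(n)}$ is **$m$-hidden** if

$$\sup\big|\mathbb P\{\text{accept }X\}-\mathbb P\{\text{accept }X^\circ\}\big|\to0,$$

where the supremum is over testers making at most $m=m(n)$ reads. Testers may know the law of $X$.

## 3 Method

### 3.1 Building a Hidden Feature

Divide the rows into $K$ *classes*, placing the row with response rank $r$ in class $\lceil Kr/n\rceil$. The class sizes satisfy $|n_k-n/K|\le1$.

Let $\Gamma=[D]\times[K]$, and call $(a,k)\in\Gamma$ a point in *cell* $a$ with class $k$. A *block* $B$ is a finite multiset of points. Given a law $\nu$ on blocks and an integer $1\le b<n$, define a column $X(\nu,b)\in[0,n]^n$ as follows.

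1. Draw $b$ independent blocks from $\nu$.
2. For each point $(a,k)$ of the $i$th block, choose an unused row of class $k$ uniformly. Give it an independent uniform value in $i-1+((a-1)/D,\,a/D)$.
3. Give the remaining rows, called the *reserve*, independent uniform values in $(b,b+1)$.

If some class has too few rows for step 2, put all rows in the reserve.

Our main example takes $\nu$ proportional to $\nu_0+\nu_1+\nu_2$. The part $\nu_0$ holds almost all points and writes the desired pattern along a random arithmetic progression of cells. The part $\nu_1$ makes the classes of single points and of pairs exactly uniform. The part $\nu_2$ consists of rare, large blocks. It reduces the dependence that remains visible in a block sampled at rate $q$ to $O(e^{-c/q})$.

Using reflection and a random scale to conceal pairs is an idea of Diakonikolas et al. (2015, 2017). Using exponentials of Möbius maps to defeat sampling comes from Polyanskiy et al. (2017) and Polyanskiy and Wu (2019). The new step is the construction of $\nu_2$. It handles all orders above two at once, is nonnegative, and uses an arbitrarily small share of the rows.

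### 3.2 A Matching Screening Method

For the upper bounds we extrapolate from a subsample, adapting linear estimators for unseen species and population recovery (Good and Toulmin, 1956; Moitra and Saks, 2013; Polyanskiy et al., 2017). Fix $0<q<1/2$, $0<\rho<1$ and $\lambda>0$. Put

$$\ell(w)=\frac{1+\rho w}{1-\rho w},\qquad w_*=-\frac q{1-q},$$

and define weights $g_j$ by

$$G(w)=\sum_{j\ge0}g_jw^j=\frac{q}{q+(1-q)w}\Big(1-e^{\lambda(\ell(w_*)-\ell(w))}\Big).$$

The singularity at $w_*$ is removable.

Read each entry of a column independently with probability $q$, and sort the sampled rows by their values. Let $\tilde u_1,\tilde u_2,\dots$ be their response ranks among all $n$ rows, divided by $n$. Set

$$\tilde A=\frac1{nq^2}\sum_{i<i'}g_{i'-i-1}\min(\tilde u_i,\tilde u_{i'}),\qquad \tilde\xi=6\tilde A-2.$$

**Algorithm 1** (Extrapolated CR-SIS)

*Input:* signal level $\theta$, model size $d$, and parameters $q,\rho,\lambda$.

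1. Compute $\tilde\xi$ for every column.
2. Read in full each column with $\tilde\xi\ge3\theta/4$, and compute its $\xi_n$.

*Output:* the $d$ columns from step 2 with the largest $\xi_n$, or all of them if there are fewer.

## 4 Theoretical Analysis

A *screening instance* consists of a response, a matrix and an active set $\mathcal M\subseteq[p]$ that satisfy the following.

**Condition.**

1. $p\ge n$, $\log p=o(n\theta^2)$, and $d=\lfloor n/\log n\rfloor$.
2. $0\le|\mathcal M|\le d$, and each active column is a fixed vector with $\xi_n\ge\theta$.
3. The inactive columns are independent shuffles of fixed vectors.

A procedure outputs a set $\widehat{\mathcal M}$ of at most $d$ columns. It has the *sure screening property* if $\mathbb P\{\mathcal M\subseteq\widehat{\mathcal M}\}\to1$ uniformly over instances. Its *cost* is the supremum over instances of its expected number of reads. By (2), CR-SIS with model size $d$ has the sure screening property, at cost $np$.

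The first two theorems concern a single column and do not use these conditions. They hold for every sequence of responses without ties.

**Theorem 1** (Every local pattern can be hidden). *For every $M\ge2$ and $\varepsilon>0$ there is $c>0$ with the following property. For any sequence of columns $x^0\in\mathbb R^n$ without ties, there are $(cn/\log n)$-hidden random columns $X$ such that*

$$\mathbb P\{|S_f(X)-S_f(x^0)|\le\varepsilon\}\to1\qquad\text{for each }f\in\mathcal F_M.$$

Taking $x^0=y$ and $f=\min$, and using (1), gives the main example.

**Corollary 1.** *For every $\varepsilon>0$ there are $c>0$ and $(cn/\log n)$-hidden columns $X$ with $\mathbb P\{\xi_n(X)\ge1-\varepsilon\}\to1$.*

The example needs little precision. Its entries lie in $[0,n]$, and the probability that two of them are within $n^{-3}$ is $O(1/n)$. With probability tending to one, they can therefore be rounded to $4\log_2n+O(1)$ bits without changing their order.

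**Theorem 2** (Weak signals). *Let $0<\kappa<1/2$ and $0<q_0<2\kappa/(1+2\kappa)$. There are $q_0n$-hidden columns $X$ with $\mathbb P\{\xi_n(X)\ge n^{-\kappa}\}\to1$.*

Polyanskiy and Wu (2019) show that a fraction $q<1/2$ of an urn determines its normalized number of colors with error $n^{-q/(2(1-q))}$, up to logarithms. The threshold in Theorem 2 is the value of $q$ at which this error equals $n^{-\kappa}$. Here it arises even though one hypothesis is exact noise.

**Theorem 3** (Cost of sure screening). *Assume Conditions 1–3.*

*(a) Let $\theta\in(0,1)$ be fixed. There are $c_\theta,C_\theta>0$ such that, for large $n$, every sure screening procedure has cost at least $c_\theta np/\log n$. Algorithm 1, suitably tuned, has the sure screening property at cost at most $C_\theta np/\log n$.*

*(b) Let $\theta=n^{-\kappa}$ with $0<\kappa<1/2$. Every sure screening procedure has cost at least*

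$$\Big(\frac{2\kappa}{1+2\kappa}-o(1)\Big)np.$$

*For every $q\in(2\kappa/(1+2\kappa),\,1/2)$, Algorithm 1, suitably tuned, has the sure screening property at cost $(q+o(1))np$.*

For example, at signal level $n^{-1/8}$ one fifth of the matrix must be read. Much cheaper procedures can fail completely.

**Corollary 2.** *Assume Conditions 1–3 with fixed $\theta\in(0,1)$. For every procedure of cost $o(np/\log n)$, there are instances with a single active feature that it retains with probability tending to zero. This applies to any procedure running in time $O(\sqrt n\log(n)\,p+n\log n)$.*

On those instances CR-SIS ranks the active feature first, with probability tending to one.

## 5 Conclusion

Under Conditions 1–3, the best possible saving in reads over CR-SIS is a factor of order $\log n$ for fixed signals, and a constant factor for signals $n^{-\kappa}$. This is so even though the features to be discarded are pure noise.

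The obstacle is that raw values do not reveal which rows are neighbors. Suppose a column is stored as its ranks. Then the sampled pairs with consecutive ranks give an unbiased estimate of $n^{-1}\sum_i\min(u_i,u_{i+1})$ with variance at most $3/(nq^2)$. So $O(\sqrt n)$ reads give any fixed accuracy and confidence once the ranking has been paid for.

We have not determined the best dependence of $c$ on $\varepsilon$ in Corollary 1.

## Supplementary Material

We identify a finite signed measure on blocks with its generating series in variables $z_{a,k}$. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients. This norm is submultiplicative. Inequalities between series are coefficientwise. Define the substitutions

$$\Pi:\ z_{a,k}\mapsto\frac1K\sum_{l}z_{a,l},\qquad T:\ z_{a,k}\mapsto1-q_k+q_kz_{a,k}.$$

Thus $\Pi$ redraws all classes independently and uniformly, and $T$ keeps each point of class $k$ with probability $q_k$. Both preserve products and do not increase the norm. Also $\Pi^2=\Pi$, and $T\Pi=\Pi T$ when the $q_k$ are equal.

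### S.1 From Blocks to Adaptive Testers

**Lemma 1.** *Fix $K$, $D$ and $\delta\in(0,1)$, and let $\nu$, $b<n$ and $q_1,\dots,q_K$ depend on $n$. Suppose that:*

- *the size of a block has mean $\mu$ and bounded second moment, and each class has $\mu/K$ points on average;*
- *$b\mu\le(1-\delta)n$, $q_k\le1-\delta$, $nq_k\to\infty$ and $bq_k=o(n)$ for all $k$;*
- *$d_{\rm TV}\big((T\nu)^{\otimes b},(T\Pi\nu)^{\otimes b}\big)\to0$.*

*Then the acceptance probabilities of $X=X(\nu,b)$ and $X^\circ$ differ by $o(1)$, uniformly over testers that read at most $(1-\delta)q_kn/K$ rows of each class $k$.*

*Proof.* Keep each row of class $k$ independently with probability $q_k$. Call the resulting set of (value, class) pairs the *sample*.

The laws of $X$ and $X^\circ$ are invariant under permutations within classes. Hence a tester's successive requests for new rows of class $k$ can be answered by the sampled values of that class, in random order. There are enough of these with probability $1-o(1)$. It therefore suffices to show that the two samples are at total variation distance $o(1)$.

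*The reserve.* By Chebyshev's inequality, no class runs out of rows, with probability $1-o(1)$. Let $U_k$ count the rows of class $k$ outside the reserve. For $X$ it is a sum over independent blocks. For $X^\circ$ it is hypergeometric given the total size of the blocks. In both cases $U_k=b\mu/K+O_{\mathbb P}(\sqrt b)$.

Given everything outside the reserve, the reserve contributes independent $\mathrm{Bin}(n_k-U_k,q_k)$ numbers of uniform values to the sample. By unimodality,

$$d_{\rm TV}\big(\mathrm{Bin}(N,q),\mathrm{Bin}(N+1,q)\big)=q\max_j\mathbb P\{\mathrm{Bin}(N,q)=j\}\le C\sqrt{\frac{q}{N(1-q)}}.$$

Here $N\ge\delta n/(2K)$ with probability $1-o(1)$. Replacing $U_k$ by $\lfloor b\mu/K\rfloor$ thus changes the conditional law by $O_{\mathbb P}(\sqrt{bq_k/n})=o_{\mathbb P}(1)$. After this replacement, the reserve part of the sample is independent of the block part and has the same law for both columns.

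*The blocks.* Positions within cells are independent and uniform, so only cells and classes matter. For $X$, their law is within $o(1)$ of $(T\nu)^{\otimes b}$.

For $X^\circ$, first keep each block value with probability $q^*=\max_kq_k$. Then reveal its class $k$ and keep it with probability $q_k/q^*$. The first step leaves $V$ values, where $\mathbb EV\le q^*b\mu=o(n)$. Their classes are drawn without replacement from the $n$ rows.

In an urn of $n$ balls with $K$ colors, the laws of $V$ draws with and without replacement are within total variation $2KV/n$ (Diaconis and Freedman, 1980). Replacing the probabilities $n_k/n$ by $1/K$ costs at most a further $KV/n$. So the block part for $X^\circ$ is within $o(1)$ of $(T\Pi\nu)^{\otimes b}$. The last hypothesis completes the proof. ∎

### S.2 Proof of Theorem 1

Call a random word $W\in[K]^R$ *balanced* if its law is invariant under reversal and its multiset of letters is distributed as that of $R$ independent uniform letters.

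**Lemma 2** (Hiding pairs). *For all $K,R\ge2$ and $\delta>0$ there is $D$ such that every balanced word $W\in[K]^R$ admits:*

- *a law $\nu_0$ on blocks of $R$ points in distinct cells, whose classes from left to right are distributed as $W$;*
- *a measure $\nu_1\ge0$ on blocks of one or two points, with $\|\nu_1\|\le\delta$;*

*for which $\phi=(I-\Pi)(\nu_0+\nu_1)$ and its derivatives of orders one and two vanish at $\mathbf 1=(1,\dots,1)$.*

*Proof.* Let $t=\prod l^{e_l}$, where $l$ runs over the primes up to $R$ and the $e_l$ are independent and uniform on $\{0,\dots,J-1\}$. Let $a_0$ be uniform on $[D_0]$, with $t$, $a_0$ and $W$ independent. Put $a_i=a_0+it$ and $D=D_0+Rt_{\max}$. Let $\nu_0$ be the law of $\{(a_i,W_i):1\le i\le R\}$.

Multiplying $t$ by a positive integer below $R$ changes its law by at most $(\log_2R)/J$ in total variation. Given $t$, shifting $a_0$ by $it$ changes its law by at most $Rt_{\max}/D_0$. Fix $\eta>0$, and take $J$ and then $D_0$ large. Every pair $(a_i,a_j)$ with $i<j$ is then within $\eta$ of $(a_0,a_0+t)$ in law, and every $a_i$ is within $\eta$ of $a_0$.

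The first and second derivatives of a generating series at $\mathbf 1$ are the intensities $m_1$ of points and $m_2$ of ordered pairs of points. The map $\Pi$ preserves total mass and averages these intensities over classes. We must therefore make $m_1$ and $m_2$ independent of the classes.

Under $\nu_0$ no two points share a cell, and for $a<a'$,

$$m_2(a,k;a',k')=\sum_{i<j}\mathbb P\{a_i=a,\,a_j=a'\}\,\mathbb P\{W_i=k,\,W_j=k'\}.$$

The sum of $\mathbb P\{W_i=k,W_j=k'\}$ over $i\ne j$ depends only on the law of the multiset of letters, so it equals $R(R-1)/K^2$. By reversal, the terms with $i<j$ give half of it. Hence the array $m_2$ is within $\ell^1$ distance $R^2\eta$ of an array that does not depend on $(k,k')$.

For $a<a'$, give the block $\{(a,k),(a',k')\}$ the mass

$$\max_{l,l'}m_2(a,l;a',l')-m_2(a,k;a',k').$$

This equalizes $m_2$ and adds total mass at most $K^2R^2\eta$. The new $m_1$ is within $\ell^1$ distance $(2R+2K^2R^2)\eta$ of an array that does not depend on the class. Equalize it in the same way with one-point blocks, which leave $m_2$ unchanged. For small $\eta$, the total added mass is at most $\delta$. ∎

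A binomial law has less variance than the Poisson law with the same mean. The next lemma uses this slack to dominate its differences at every point, including the tails.

**Lemma 3.** *For each integer $j\ge0$ there is $C_j$ such that, for all $N\ge1$ and $k\ge0$,*

$$\Big|[z^k]\,(z-1)^j\Big(\frac{1+z}2\Big)^N\Big|\le C_jN^{-j/2}\,e^{-N/2}\frac{(N/2)^k}{k!}.$$

*Proof.* The case $k=0$ holds because $\log2>1/2$, and the coefficient vanishes for $k>N+j$. Otherwise put $\omega=N/2$ and $z=re^{\mathrm i\vartheta}$, where $r=k/\omega\le2(1+j)$. Constants below depend only on $j$. We have

$$\Big|\frac{1+z}2\Big|^2=\Big(\frac{1+r}2\Big)^2-r\sin^2\frac\vartheta2,\qquad |z-1|^2=(r-1)^2+4r\sin^2\frac\vartheta2\ \ge\ \sin^2\frac\vartheta2.$$

Since $r$ is bounded, $((1+r)/2)^2\le e^{r-1-c(r-1)^2}$. It follows that $|(1+z)/2|^2\le e^{r-1-c'|z-1|^2}$. Using half of the last term in the exponent to absorb $|z-1|^j$, we obtain

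$$|z-1|^j\Big|\frac{1+z}2\Big|^N\le C\omega^{-j/2}e^{k-\omega}\exp\Big(-\frac{c'\omega}2\sin^2\frac\vartheta2\Big).$$

By Cauchy's formula, the coefficient is at most $C\omega^{-(j+1)/2}e^{k-\omega}(\omega/k)^k$ in absolute value. Finally, $(e/k)^k\le e\sqrt k/k!$ and $k\le C\omega$. ∎

**Lemma 4.** *For $0<\tau<1$, let*

$$\Psi(z)=\frac{e^{-w}}{(1+w)^4},\qquad w=\frac{\tau z}{1-z},$$

*and write $\Psi(z)=1-\sum_{N\ge1}h_Nz^N$. Then:*

1. *$\sum_N|h_N|N^{-1/2}\to0$ as $\tau\to0$;*
2. *$\sum_NN|h_N|<\infty$;*
3. *$\|\Psi(1-q+qz)\|\le C_\tau e^{-\tau/(2q)}$ for $0<q\le1$.*

*Proof.* On the open unit disc, $\operatorname{Re}w>-1/2$. Hence $|1+w|\ge1/2$ and $|w+\tau|\le3|1+w|$. Also

$$w+\tau=\frac\tau{1-z},\qquad w'=\frac{(w+\tau)^2}\tau,\qquad w''=\frac{2(w+\tau)^3}{\tau^2}.$$

On the half-plane $\operatorname{Re}w>-1/2$, the function $e^{-w}(1+w)^{-4}$ and its first two derivatives are bounded by $Ce^{-\operatorname{Re}w}|1+w|^{-4}$. The chain rule and $\Psi(0)=1$ give

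$$|\Psi^{(i)}(z)|\le C\tau^{-i}e^{-\operatorname{Re}w}\quad(i=0,1,2),\tag{3}$$

$$|1-\Psi(z)|+\tau|\Psi'(z)|\le C\min\{1,\ \tau/|1-z|\}.$$

By the second bound and Parseval's identity, $\sum_Nh_N^2(1+\tau^2N^2)\le C\tau$. Cauchy–Schwarz then gives $\sum_N|h_N|N^{-1/2}\le C\sqrt{\tau\log(2/\tau)}$, which proves part 1.

Since $\Psi''$ is bounded, $\sum_NN^4h_N^2<\infty$. Part 2 follows by Cauchy–Schwarz.

At a point $1-q+qz$ with $|z|<1$, we have $\operatorname{Re}w\ge\tau/(2q)-\tau$. Every analytic function $g$ on the disc satisfies $\|g\|\le|g(0)|+2\sup|g'|$, again by Parseval and Cauchy–Schwarz. Part 3 now follows from (3). ∎

*Proof of Theorem 1.* Fix $0<\delta\le1/4$, to be chosen at the end. The constants in $O(\delta)$ are absolute, and $n$ is large.

**Step 1: a balanced word that imitates $x^0$.** Let $K=\lceil1/\delta\rceil$ and $L=\lceil M/\delta\rceil$. Let $W^0\in[K]^n$ list the classes of the rows in the order of $x^0$. Take $H$ pieces of $W^0$ of length $L$, read cyclically from independent uniform starting points. Independently, draw $R=\lceil(1+\delta)HL\rceil$ independent uniform letters.

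The count of a given letter in the pieces has mean $HL/K+O(HL/n)$ and variance at most $HL^2$. Its count in the draw has mean at least $(1+\delta)HL/K$ and variance at most $R$. By Chebyshev's inequality, we can fix $H=H(M,\delta)$ so that, with probability at least $1-\delta$, the draw contains every letter at least as often as the pieces do.

On that event, rearrange the draw into the $H$ pieces followed by the unused letters. Otherwise leave the draw as it is. Then reverse the word with probability $1/2$. The resulting word $W$ is balanced.

Evaluate $f\in\mathcal F_M$ on windows of $M$ letters by dividing each letter by $K$. This differs by at most $1/K$ from evaluating $f$ on the corresponding normalized ranks. A window inside a piece is a uniform cyclic window of $W^0$, so its value has mean $S_f(x^0)+O(\delta)$. There are $H(L-M+1)=R(1-O(\delta))$ such windows. Therefore

$$\mathbb E\sum_{i=1}^{R-M+1}f(W_i/K,\dots,W_{i+M-1}/K)=R\big(S_f(x^0)+O(\delta)\big).\tag{4}$$

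**Step 2: cancelling the higher orders.** Take $D,\nu_0,\nu_1,\phi$ from Lemma 2. The polynomial $\phi$ has degree at most $R$ and norm at most $4$. It is a linear combination of monomials $\prod_{\gamma\in\Gamma}(z_\gamma-1)^{j_\gamma}$ with $3\le\sum_\gamma j_\gamma\le R$. Put

$$v=\prod_{\gamma\in\Gamma}\frac{1+z_\gamma}2,\qquad P_N=\prod_{\gamma\in\Gamma}e^{N(z_\gamma-1)/2}.$$

Both are probability laws on blocks, and $\Pi P_N=P_N$. Applying Lemma 3 in each variable gives

$$|\phi\,v^N|\le C_0N^{-3/2}P_N\qquad(N\ge1).$$

The constant $C_0$ depends only on $R$ and $|\Gamma|$, and hence only on $M$ and $\delta$. With $h_N$ from Lemma 4, define

$$\nu_2=\sum_{N\ge1}\Big(C_0|h_N|N^{-3/2}P_N-h_N\,\phi\,v^N\Big).$$

Then

$$0\le\nu_2\le2C_0\sum_{N\ge1}|h_N|N^{-3/2}P_N.$$

Under $P_N$ the block size is Poisson with mean $|\Gamma|N/2$. By part 1 of Lemma 4, we can fix $\tau=\tau(M,\delta)$ so that $\int(1+|B|)\,d\nu_2\le\delta$. By part 2, $\int|B|^2\,d\nu_2$ is bounded in terms of $M$ and $\delta$.

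Let $\nu=(\nu_0+\nu_1+\nu_2)/Z$, where $Z\in[1,1+2\delta]$ is the total mass. Since $(I-\Pi)P_N=0$ and $(I-\Pi)\phi=\phi$,

$$Z\,(I-\Pi)\nu=(I-\Pi)\big[\phi\,\Psi(v)\big].\tag{5}$$

The series $\Psi(v)$ has a finite first absolute moment by part 2 of Lemma 4. So the first derivatives of (5) vanish at $\mathbf 1$, and all classes have the same mean count under $\nu$.

The mean block size is $\mu=(R+O(\delta))/Z$. Set $b=\lfloor(1-\delta)n/\mu\rfloor$ and $X=X(\nu,b)$.

**Step 3: $X$ is hidden.** Take all $q_k$ equal to $q=\tau/(2|\Gamma|\log n)$, and put $q'=|\Gamma|q/2$. The constant term of $Tv$ is $(1-q/2)^{|\Gamma|}\ge1-q'$. Hence $Tv=1-q'+q'v'$ for some probability law $v'$. By (5) and part 3 of Lemma 4,

$$\|T\nu-T\Pi\nu\|\le2\|\phi\|\,\|\Psi(1-q'+q'v')\|\le8C_\tau e^{-\tau/(|\Gamma|q)}=8C_\tau n^{-2}.$$

The $b$-fold products are thus at distance $O(1/n)$. By Lemma 1, $X$ is $((1-\delta)qn/K)$-hidden. This budget has the form $cn/\log n$ with $c=c(M,\delta)$.

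**Step 4: local statistics.** Each block comes from $\nu_0$ with probability $1/Z$. Such a block occupies $R$ consecutive places in the order of $X$.

By (4) and Chebyshev's inequality, the following holds with probability $1-o(1)$. The windows inside these blocks number $n(1-O(\delta))$, and their values of $f$ sum to $n(S_f(x^0)+O(\delta))$. The other windows contribute $O(\delta n)$. Thus $|S_f(X)-S_f(x^0)|=O(\delta)$, and we take $\delta$ to be a small multiple of $\varepsilon$. ∎

### S.3 Proof of Theorem 2

We use two properties of $\ell(z)=(1+\rho z)/(1-\rho z)$. First, $\operatorname{Re}\ell>0$ on $|z|<1/\rho$. Second, on a closed disc centered on the real axis and lying to the left of $1/\rho$, the function $\operatorname{Re}\ell$ is smallest at the leftmost point. Indeed, the image is a disc centered on the real axis, and $\ell$ increases along the real diameter.

**Parameters.** Fix $q$ with $q_0<q<2\kappa/(1+2\kappa)$. Then $q<1/2$ and $\kappa(1-q)/q>1/2$. As $\rho\to1$, we have $\ell(1-2q)\to(1-q)/q$. We can therefore fix $0<\kappa'<\kappa$, $\rho<1$ and $r>1$ with

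$$1-q+qr<1/\rho,\qquad \zeta:=\kappa'\,\ell(1-q-qr)>1/2.$$

Fix $\rho_1\in(\rho,1)$ so close to one that $\tilde\rho:=q\rho_1/(1-(1-q)\rho_1)$ exceeds $r^{-2}$. Put

$$\pi(z)=\sum_N\pi_Nz^N=\frac{1-\rho_1}{1-\rho_1z},\qquad Q(z)=\sum_Nc_Nz^N=(1-\rho_1)\,n^{-\kappa'\ell(z)}.$$

Cauchy's estimate gives $|c_N|\le(1-\rho_1)\rho^N\le\pi_N$.

**The block law.** Take $K=2$ and $D=1$, and regard the two classes as signs. With $s=(z_1+z_2)/2$ and $\Delta=(z_1-z_2)/2$, let

$$\nu=s^2\pi(s)+\Delta^2Q(s),\qquad\text{so that}\qquad\Pi\nu=s^2\pi(s).$$

A block has $N\sim\pi$ background points with independent uniform signs. Given $N$, it also has an independent special pair, whose signs are uniform with correlation $c_N/\pi_N$. Let $b=\lfloor n/\log n\rfloor$ and $X=X(\nu,b)$.

**$X$ is hidden.** Let $q_1,q_2>0$ be fixed, with average $q$. Then $Ts=1-q+qs'$, where $s'$ is the law of a single point. Hence

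$$T\nu=T(s^2)\sum_k\tilde\pi_k(s')^k+T(\Delta^2)\sum_k\tilde c_k(s')^k.$$

Here $\tilde\pi_k=(1-\tilde\rho)\tilde\rho^k$, and $\tilde c_k=[z^k]\,Q(1-q+qz)$. Cauchy's estimate on $|z|=r$ gives $|\tilde c_k|\le r^{-k}n^{-\zeta}$.

Revealing which retained points belong to the special pair can only increase the $\chi^2$ divergence. Since $|T(\Delta^2)|\le T(s^2)$,

$$\chi^2(T\nu\,\|\,T\Pi\nu)\le\sum_k\frac{\tilde c_k^2}{\tilde\pi_k}=O(n^{-2\zeta})=o(1/n).$$

The $b$-fold products are therefore at total variation distance $o(1)$.

Choose $\delta>0$ with $q_0<(1-\delta)q$ and $2q\le1-\delta$. Lemma 1 then applies to each such pair $(q_1,q_2)$.

A tester may still divide its reads adaptively between the classes. The compact triangle $\{t_1,t_2\ge0,\ t_1+t_2\le q_0\}$ is covered by finitely many of the open sets

$$\{t_1<(1-\delta)q_1/2,\ \ t_2<(1-\delta)q_2/2\},\qquad q_1+q_2=2q.$$

Assign each run of the tester to the first of these sets that contains its two read counts divided by $n$. The event that it accepts and is assigned to a given set can be decided within that set's limits, by aborting before a limit is exceeded. Apply Lemma 1 to each of these finitely many events and add. This shows that $X$ is $q_0n$-hidden.

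**The signal.** Let $\sigma_1,\dots,\sigma_n$ be the signs in the order of $X$. Given the signs, the response ranks are uniformly permuted within each class. The conditional mean of $|r_{i+1}-r_i|$ is $n/3-\sigma_i\sigma_{i+1}n/6+O(1)$. Azuma's inequality, as in (2), gives

$$\xi_n(X)=\frac1{2n}\sum_{i<n}\sigma_i\sigma_{i+1}+O_{\mathbb P}(n^{-1/2}).$$

In a block, the special points are adjacent with probability $2/(N+2)$, and all other pairs are uncorrelated. The sum of $\sigma_i\sigma_{i+1}$ within a block therefore has mean

$$\sum_N\frac{2c_N}{N+2}=2\int_0^1zQ(z)\,dz\ \ge\ \frac{c\,n^{-\kappa'}}{\log^2n}.$$

For the inequality, note that $Q>0$ on $[0,1]$ and restrict the integral to $[0,1/\log n]$. These sums are independent across blocks and have bounded variance.

The products across block boundaries have mean zero and are 1-dependent, so they total $O_{\mathbb P}(\sqrt n)$. The signs in the reserve are in uniformly random order and have sum $O_{\mathbb P}(\sqrt n)$. Their contribution has conditional mean $O_{\mathbb P}(1)$ and, by Azuma's inequality, fluctuation $O_{\mathbb P}(\sqrt n)$. Altogether,

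$$\xi_n(X)\ge c'\,n^{-\kappa'}/\log^3n-O_{\mathbb P}(n^{-1/2}).$$

This exceeds $n^{-\kappa}$ with probability tending to one. ∎

### S.4 Proofs of Theorem 3 and Corollary 2

**Lower bounds.** Let $X$ be $m$-hidden with $\mathbb P\{\xi_n(X)\ge\theta\}\to1$, and consider a procedure of cost $\mathcal C$.

Define a tester as follows. It places its input in a uniformly chosen column $J$, fills the other columns with independent copies of $X^\circ$, and runs the procedure. It accepts if the procedure asks for more than $m$ entries of column $J$, or retains $J$.

On input $X^\circ$, the index $J$ is independent of the procedure's run, and the matrix is a mixture of instances with no active column. By Markov's inequality, the tester accepts with probability at most $\mathcal C/(mp)+d/p$.

On input $X$, outside an event of probability $o(1)$, the matrix is a mixture of instances with $\mathcal M=\{J\}$. Since $X$ is $m$-hidden, some instance with one active feature satisfies

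$$\mathbb P\{\mathcal M\subseteq\widehat{\mathcal M}\}\le\frac{\mathcal C}{mp}+\frac dp+o(1).$$

As $d/p\to0$, sure screening forces $\mathcal C\ge(1-o(1))mp$. Corollary 1 and Theorem 2 now give both lower bounds of Theorem 3. The displayed inequality also gives Corollary 2.

**Bias of the estimator.** Fix any column, and set

$$\alpha=\ell\Big(-\frac q{2-q}\Big)-\ell(w_*),\qquad\beta=\ell(w_*)\in(0,1).$$

For $|w|=r\in(1,1/\rho)$, we have $|q+(1-q)w|\ge q(r-1)$. Letting $r\uparrow1/\rho$ in Cauchy's estimate gives

$$|g_j|\le C_\rho e^{\lambda\beta}\rho^j.\tag{6}$$

Let $A_k=n^{-1}\sum_{i\le n-k}\min(u_i,u_{i+k})$. Then $A_k=\int z^k\,d\Lambda$ for the positive measure on the unit circle

$$d\Lambda=\frac1{2\pi n}\int_0^1\Big|\sum_i\mathbb I\{t\le u_i\}\,z^i\Big|^2dt\;d\vartheta,\qquad z=e^{\mathrm i\vartheta},$$

whose mass is $A_0\le1$.

Two rows at distance $k+1$ are both sampled with probability $q^2$, and $\mathrm{Bin}(k,q)$ sampled rows lie between them. So $\mathbb E\tilde A=\sum_{k\ge0}\gamma_kA_{k+1}$, where $\gamma_k=\mathbb E\,g_{\mathrm{Bin}(k,q)}$. The $\gamma_k$ are absolutely summable by (6). With $w=qz/(1-(1-q)z)$, the negative binomial series gives

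$$\sum_k\gamma_kz^k=\frac{G(w)}{1-(1-q)z}=1-e^{\lambda(\ell(w_*)-\ell(w))}.$$

For $|z|\le1$, the point $w$ lies in the disc with diameter $[-q/(2-q),1]$. Multiplying by $z$ and integrating against $\Lambda$ yields

$$|\mathbb E\tilde A-A_1|\le e^{-\lambda\alpha}.\tag{7}$$

**Concentration.** Adding one row to the sample changes $\sum_i\min(\tilde u_i,\tilde u_{i+j+1})$ by at most $j+2$. By (6), each of the $n$ independent sampling decisions changes $\tilde A$ by at most $C_\rho' e^{\lambda\beta}/(nq^2)$. The bounded differences inequality gives

$$\mathbb P\{|\tilde A-\mathbb E\tilde A|>\theta/100\}\le2\exp\big(-c_\rho\,nq^4\theta^2e^{-2\lambda\beta}\big).\tag{8}$$

**Tuning.** In case (a), take $\rho=1/2$, $\lambda=(\log n)/4$ and $q=18\log(100/\theta)/\log n$. On $[-1,0]$ we have $\ell'\ge4/9$, so $\alpha\ge2q/9$. The bias (7) is then at most $\theta/100$, and $e^{-2\lambda\beta}\ge n^{-1/2}$.

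In case (b), the inequality $q>2\kappa/(1+2\kappa)$ lets us choose $\lambda_0$ with

$$\frac\kappa q<\lambda_0<\frac{1/2-\kappa}{1-2q}.$$

As $\rho\to1$, we have $\alpha\to q$ and $\beta\to1-2q$. Fix $\rho$ so that $\lambda_0\alpha>\kappa$ and $\lambda_0\beta<1/2-\kappa$, and take $\lambda=\lambda_0\log n$.

In both cases, (1), (7) and (8) show that for some $c>0$, all large $n$ and every column,

$$\mathbb P\{|\tilde\xi-\xi_n|>\theta/4\}\le e^{-n^c}.$$

**Screening.** All active columns reach step 2 of Algorithm 1 with probability at least $1-de^{-n^c}$. By (2) and Condition 1, with probability $1-o(1)$ no inactive column has $\xi_n\ge\theta$. This proves the sure screening property.

An inactive column reaches step 2 only if $\xi_n\ge\theta/2$ or $|\tilde\xi-\xi_n|>\theta/4$. This has probability $o(1/\log n)$. The cost is therefore at most

$$qnp+dn+o(np/\log n).$$

Since $dn\le np/\log n$, both upper bounds follow. ∎
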